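\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}

\title{Componentwise accurate structured inversion of the univariate Bernstein--Vandermonde matrix in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation in the Bernstein basis of degree $n$ leads to a matrix $V$ whose condition number is exponential in $n$. Allen and Kirby expressed $V^{-1}$ through $V^T$ and Hankel, Toeplitz, and diagonal matrices. Their formula, like the known accurate algorithms, takes order $n^2$ operations to apply. We show that a few columns of the Hankel and Toeplitz factors suffice. For any distinct nodes in $[0,1]$, an explicit matrix built from $m$ of these columns reproduces every entry of $V^{-1}$ with relative error at most $14(3/4)^m$. It agrees with a matrix of rank at most $m$ on each side of a staircase. For equispaced nodes and large $n$, the resulting rank $\mathcal{O}(\log(1/\eps))$ for tolerance $\eps$ is optimal up to a constant. In floating-point arithmetic with $\mathcal{O}(\log(n/\eps))$-bit significands and no overflow or underflow, we then solve $V\bfc=\bfb$ with componentwise error at most $\eps|V^{-1}||\bfb|$. This takes $\mathcal{O}(n\log(1/\eps))$ operations, after $\mathcal{O}(n\log n\log(n/\eps))$ operations on the nodes alone. The algorithm extends to tensor-product grids.
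\end{abstract}

\section{Introduction}

Let $0\le x_0<\dots<x_n\le1$, and let $B^n_k(x)=\binom nk x^k(1-x)^{n-k}$. The Bernstein coefficients $\bfc$ of the polynomial that takes the values $\bfb$ at these nodes solve
\begin{equation}
V\bfc=\bfb,\qquad V_{jk}=B^n_k(x_j).
\end{equation}
Allen and Kirby \cite[Theorem 2.8]{AK} used the Bernstein--B\'ezout matrix to prove that
\begin{equation}
\label{eq:AK}
V^{-1}=\Delta^{-1}\bigl[\widetilde HT-H\widetilde T\bigr]\widetilde V^TD^{-1}.
\end{equation}
Here $\Delta$ and $D$ are diagonal, $H$ and $\widetilde H$ are Hankel, $T$ and $\widetilde T$ are Toeplitz, and $\widetilde V=V\Delta^{-1}$. Because of the dense factor $\widetilde V^T$, their algorithm takes $\mathcal{O}(n^2)$ operations for each right-hand side. They also report that it is less stable than earlier methods, and they leave stable fast algorithms to future work.

The natural standard of accuracy for this problem is
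\begin{equation}
\label{eq:goal}
|\widehat\bfc-\bfc|\le\eps\,|V^{-1}|\,|\bfb|,
\end{equation}
where $\widehat\bfc$ is the computed solution and absolute values and inequalities are entrywise. Higham \cite{Hig} proved a bound of this kind for the Bj\"orck--Pereyra algorithm \cite{BP} in the monomial basis. The bidiagonal factorization of Marco and Mart\'inez \cite{MM} provides the same kind of accuracy in the Bernstein basis, and Ainsworth and S\'anchez \cite{AS} observed comparable accuracy for their Newton algorithm. All three methods take $\mathcal{O}(n^2)$ operations.

Faster methods come with other guarantees. In exact arithmetic, the substitution $t=x/(1-x)$ and classical fast interpolation \cite{GG} give $\mathcal{O}(n\log^2n)$ operations. Multipole methods \cite{DGR,Pan} control errors in norm, which does not yield \eqref{eq:goal} at moderate precision because $V$ is exponentially ill-conditioned. Closest in spirit are the nearly linear algorithms of van der Hoeven \cite{vdH} for polynomial multiplication and of Imbach and Moroz \cite{IM} for evaluation, whose errors are measured against the Newton polygon. We know of no earlier interpolation algorithm proved to attain \eqref{eq:goal} in subquadratic time.

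In this paper, we replace \eqref{eq:AK} by a formula that uses only $m$ columns of $\widetilde H$ and of $\widetilde T^T$, and only the outermost $m$ columns on either side of $\widetilde V$. The result $W_m$ is approximate, but it satisfies
\begin{equation}
\label{eq:intro}
|W_m-V^{-1}|\le 14\,(3/4)^m\,|V^{-1}|
\end{equation}
for every degree and every set of nodes in $[0,1]$ (Theorem~\ref{thm:main}). It can be applied in $\mathcal{O}(nm)$ operations, so the cost is linear in $n$ at any fixed tolerance. For equispaced nodes and large $n$, no formula with this rank structure does better by more than a constant factor in $m$ (Theorem~\ref{thm:lower}). We also compute the ingredients of $W_m$ accurately in nearly linear time. This gives \eqref{eq:goal} in floating-point arithmetic with $\mathcal{O}(\log(n/\eps))$-bit significands, barring overflow and underflow (Theorem~\ref{thm:float}).

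Several classical ideas enter the formula. A column of $V^{-1}$ comes from dividing the node polynomial by a linear factor, as in \cite[Theorem 2.1]{AS}. Dividing from both ends and switching at the dominant coefficient is the composite deflation of Peters and Wilkinson \cite{PW}. We shorten the resulting alternating sums with Euler's weights (see \cite{CVZ}). The main new point is that this acceleration converges at a geometric rate that depends on neither the degree nor the nodes.

\section{Inverse Formulas}
\label{sec:inverse}

\subsection{General Formulas}

Call a nonzero polynomial $Q(z)=\sum_iq_iz^i$ a \emph{PF polynomial} if its coefficients are nonnegative and its zeros are real. Coefficients with indices out of range are always taken to be zero. We use three standard facts, surveyed in \cite{Pit}.
\begin{itemize}
\item The nonzero coefficients of $Q$ are consecutive, and $q_i^2\ge q_{i-1}q_{i+1}$.
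\item For $\rho>0$, we have $Q(\rho z)/Q(\rho)=\prod_i(1-p_i+p_iz)$ with $0\le p_i\le1$. This is the generating function of a sum $S$ of independent Bernoulli variables, with mean $\mu=\sum p_i$ and variance $\sigma^2=\sum p_i(1-p_i)$.
\item Every mode $k$ of such a sum satisfies $|k-\mu|\le1$ (Darroch \cite{Dar}).
\end{itemize}

Let $\nabla^mq_k$ be the coefficient of $z^k$ in $(1-z)^mQ(z)$. If $q_{k-1}\le q_k$, the triangle inequality gives $|\nabla^mq_k|\le2^mq_k$. We need a base smaller than $2$, and we obtain it by integrating over a circle that is not centered at the origin.

\begin{lemma}
\label{lem:circle}
If $z=\frac14+\frac34e^{\mathrm i\phi}$ and $0\le p\le1$, then
\begin{equation}
|1-p+pz|\le|z|^p\exp\left(-\tfrac5{24}\,p(1-p)\,|1-z|^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=|z|\in[\frac12,1]$, $w=|1-z|^2$, $\nu=p(1-p)$, and $\delta=(1-t)^2/t$. On the circle, $w=3(1-t^2)$. Hence
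\[
(1-t)^2=\frac{1-t}{3(1+t)}\,w\le\frac w9,\qquad \delta\le\frac{2w}9,\qquad \nu\delta\le\frac18 .
\]
Expanding the squares, we find that
\[
|1-p+pz|^2=(1-p+pt)^2-\nu\left(w-(1-t)^2\right)\le(1-p+pt)^2-\tfrac89\nu w.
\]
Also $1\le t^{-p}\le1-p+p/t$ and $(1-p+pt)(1-p+p/t)=1+\nu\delta$. Therefore,
\[
t^{-2p}|1-p+pz|^2\le(1+\nu\delta)^2-\tfrac89\nu w\le1+\tfrac{17}{36}\nu w-\tfrac89\nu w=1-\tfrac5{12}\nu w,
\]
and the result follows from $1-s\le e^{-s}$.
\end{proof}

\begin{theorem}
\label{thm:diff}
Let $Q$ be a PF polynomial, and let $\lambda\ge1$. If $q_k>0$ and $q_{k-1}\le\lambda q_k$, then for every $m\ge1$,
\begin{equation}
|\nabla^mq_k|\le14\,(3\lambda/2)^m\,q_k.
\end{equation}
\end{theorem}

\begin{proof}
If $q_{k-1}=0$, then all earlier coefficients vanish and $\nabla^mq_k=q_k$. Otherwise, put $\rho=q_{k-1}/q_k\le\lambda$, and let $F(z)=Q(\rho z)/Q(\rho)=\sum f_iz^i$ be the generating function of $S$. Since $f_{k-1}=f_k$, log-concavity shows that $k$ is a mode, and so $\mu\ge k-1$. By Cauchy's formula on the circle of Lemma~\ref{lem:circle},
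\[
\frac{\nabla^mq_k}{q_k}=\frac1{f_k}\cdot\frac1{2\pi\mathrm i}\oint(1-\rho z)^mF(z)\,z^{-k-1}\,dz.
\]

On this circle, $|1-z|\le\frac32$ and $|z|\le1$. Write $1-\rho z$ as $(1-\rho)+\rho(1-z)$ if $\rho\le1$, and as $(1-z)-(\rho-1)z$ if $\rho>1$. In both cases, $|1-\rho z|\le3\lambda/2$. For $|\phi|\le\pi$, we have $|1-z|=\frac32|\sin(\phi/2)|\ge3|\phi|/(2\pi)$. Applying Lemma~\ref{lem:circle} to each factor of $F$ gives
\[
|F(z)z^{-k-1}|\le|z|^{\mu-k-1}\exp\left(-\frac{15\sigma^2\phi^2}{32\pi^2}\right)\le4\exp\left(-\frac{15\sigma^2\phi^2}{32\pi^2}\right).
\]
Since $|dz|=\frac34\,d\phi$, it follows that
\begin{equation}
\label{eq:integral}
\frac{|\nabla^mq_k|}{q_k}\le\frac3{f_k}\left(\frac{3\lambda}2\right)^m\min\left\{1,\frac{\sqrt{8\pi/15}}{\sigma}\right\}.
\end{equation}

To bound $f_k$ from below, add to $S$ an independent variable that is uniform on $[0,1]$. The sum has variance $\sigma^2+\frac1{12}$ and density at most $f_k$. Any density bounded by $f_k$ has variance at least $1/(12f_k^2)$, and so $1/f_k\le\sqrt{1+12\sigma^2}$. The resulting bound in \eqref{eq:integral} is largest at $\sigma^2=8\pi/15$, where the constant is $3\sqrt{1+32\pi/5}<14$.
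\end{proof}

For $m\ge1$, Euler's weights are
\begin{equation}
\omega_l=2^{-m}\sum_{i=l+1}^m\binom mi,\qquad0\le l<m.
\end{equation}
They lie in $[0,1]$ and sum to $m/2$. Summing a geometric series for each $i$ gives
\begin{equation}
\label{eq:euler}
(1+z)\sum_{l=0}^{m-1}\omega_l(-z)^l=1-\left(\frac{1-z}2\right)^m.
\end{equation}

\subsection{Bernstein--Vandermonde}

Let $n\ge1$ and $y_j=1-x_j$. We write
\begin{equation}
v(x)=\prod_{i=0}^n(x-x_i)=\sum_{k=0}^{n+1}v_kx^k(1-x)^{n+1-k}.
\end{equation}
In \eqref{eq:AK}, the factors that are built from $v$ are $\widetilde H_{kl}=v_{k+l+1}$, $\widetilde T_{lk}=v_{k-l}$, and $D=\diag(v'(x_j))$, while $\Delta=\diag\bigl(\binom nk\bigr)$. Introduce the PF polynomials
\begin{equation}
P(z)=\prod_{i=0}^n(x_i+y_iz)=\sum_ka_kz^k,\qquad P_j(z)=\prod_{i\ne j}(x_i+y_iz)=\sum_kA_{kj}z^k.
\end{equation}
Since the nodes are distinct, $a_k>0$ for $1\le k\le n$. The identity $x-x_i=y_ix-x_i(1-x)$ shows that $v_k=(-1)^{n+1-k}a_k$. Applied to the Lagrange polynomials, whose Bernstein coefficients are the columns of $V^{-1}$, it gives
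\begin{equation}
\label{eq:entries}
(V^{-1})_{kj}=\frac{(-1)^{n-k}A_{kj}}{\binom nkv'(x_j)}.
\end{equation}

We can recover $A_{kj}$ from $P$ by dividing from either end, and we record the choice in a matrix. A \emph{staircase} is an $(n+1)\times(n+1)$ matrix $E$ with $E_{kj}=1$ for $j\ge J_k$ and $E_{kj}=0$ for $j<J_k$, where $0\le J_k\le n+1$. It is \emph{monotone} if $J_0\le\dots\le J_n$. For $\lambda\ge1$, it is \emph{$\lambda$-admissible} if
\begin{equation}
\label{eq:admissible}
\begin{aligned}
E_{kj}=1&\quad\Longrightarrow\quad x_j>0\ \text{ and }\ y_ja_k\le\lambda x_ja_{k+1},\\
E_{kj}=0&\quad\Longrightarrow\quad y_j>0\ \text{ and }\ x_ja_{k+1}\le\lambda y_ja_k.
\end{aligned}
\end{equation}
A $1$-admissible staircase always exists: set $E_{kj}=1$ exactly when $x_j>0$ and $x_j\ge a_k/(a_k+a_{k+1})$. It is monotone because $(a_k)$ is log-concave. This is the choice made in \eqref{eq:intro}. We allow $\lambda>1$ only to accommodate rounding errors.

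\begin{theorem}
\label{thm:main}
Let $0\le x_0<\dots<x_n\le1$, let $m\ge1$, and let $E$ be a $\lambda$-admissible staircase. Define the $(n+1)\times m$ Hankel and Toeplitz matrices and the $m\times(n+1)$ scaled Vandermonde matrices
\[
(H_m)_{kl}=v_{k+l+1},\quad(T_m)_{kl}=v_{k-l},\quad X_{lj}=\frac{y_j^l}{x_j^{l+1}},\quad Y_{lj}=\frac{x_j^l}{y_j^{l+1}},
\]
where $0\le l<m$, $0^0=1$, and a column with a zero denominator is set to zero. Let $\Omega=\diag(\omega_l)$ and $\overline E_{kj}=1-E_{kj}$, and let $\circ$ denote the entrywise product. Then
\begin{equation}
\label{eq:W}
W_m=\Delta^{-1}\Bigl[\overline E\circ(H_m\Omega Y)-E\circ(T_m\Omega X)\Bigr]D^{-1}
\end{equation}
satisfies
\begin{equation}
\label{eq:main}
|W_m-V^{-1}|\le14\,(3\lambda/4)^m\,|V^{-1}|.
\end{equation}
In addition,
\begin{equation}
\label{eq:abs}
\Delta^{-1}\Bigl[\overline E\circ(|H_m|\Omega Y)+E\circ(|T_m|\Omega X)\Bigr]|D|^{-1}\le m\lambda^m\,|V^{-1}|.
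\end{equation}
\end{theorem}

\begin{proof}
Suppose that $E_{kj}=1$, and put $\tau=y_j/x_j$. Then $(W_m)_{kj}$ is given by \eqref{eq:entries} with $A_{kj}$ replaced by
\begin{equation}
\label{eq:Ahat}
\widehat A_{kj}=\frac1{x_j}\sum_{l=0}^{m-1}\omega_l(-\tau)^la_{k-l}.
\end{equation}
We must show that $|\widehat A_{kj}-A_{kj}|\le14(3\lambda/4)^mA_{kj}$, and that the absolute values of the terms in \eqref{eq:Ahat} sum to at most $m\lambda^mA_{kj}$.

If $\tau=0$, then $A_{kj}=a_k$, and the only term is $(1-2^{-m})a_k$. If $a_k=0$, then $k=0$, and both $A_{0j}$ and all the terms vanish. So we may assume that $\tau>0$ and $a_k>0$.

Let $Q(z)=P_j(z/\tau)$. Then $P(z/\tau)=x_j(1+z)Q(z)$, and so
\begin{equation}
\label{eq:tilt}
A_{kj}=\tau^kq_k,\qquad a_i=x_j\tau^i(q_i+q_{i-1}).
\end{equation}
By \eqref{eq:euler},
\begin{equation}
\label{eq:remainder}
\widehat A_{kj}=\tau^k\sum_{l=0}^{m-1}(-1)^l\omega_l(q_{k-l}+q_{k-l-1})=\tau^k\left(q_k-2^{-m}\nabla^mq_k\right).
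\end{equation}
By \eqref{eq:tilt}, the first line of \eqref{eq:admissible} gives
\[
0<q_k+q_{k-1}\le\lambda(q_k+q_{k+1}).
\]
Since the nonzero coefficients of $Q$ are consecutive, this forces $q_k>0$. Put $\rho=q_{k-1}/q_k$. If $\rho>0$, then $q_{k+1}\le q_k/\rho$, so that $1+\rho\le\lambda(1+1/\rho)$. Hence $\rho\le\lambda$ in all cases.

Theorem~\ref{thm:diff} and \eqref{eq:remainder} now give the first claim. Log-concavity also gives $q_{k-l}\le\lambda^lq_k$ for $l\ge0$. The absolute values of the terms therefore sum to at most $2\lambda^m\tau^kq_k\sum_l\omega_l=m\lambda^mA_{kj}$.

If $E_{kj}=0$, then $(W_m)_{kj}$ is given by \eqref{eq:entries} with $A_{kj}$ replaced by $y_j^{-1}\sum_l\omega_l(-x_j/y_j)^la_{k+l+1}$. Exchanging every $x_i$ with $y_i$ reverses the coefficients of $P$ and $P_j$. With $n-k$ in place of $k$, it turns this sum into \eqref{eq:Ahat} and the second line of \eqref{eq:admissible} into the first. The same argument thus applies.
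\end{proof}

\begin{remark}
A monomial Vandermonde matrix with distinct nodes $t_j\ge0$ differs from $V$, taken at $x_j=t_j/(1+t_j)$, only by row and column scalings. Entrywise relative errors are unchanged by such scalings, so Theorem~\ref{thm:main} covers these matrices too.
\end{remark}

\subsection{Equispaced Nodes}

On each side of $E$, the matrix $W_m$ agrees with a matrix of rank at most $m$, and $m=\mathcal{O}(\log(1/\eps))$ gives relative accuracy $\eps$. Equispaced nodes show that this order cannot be improved. By the four \emph{corner blocks} of a matrix, we mean the submatrices with rows $k<n/2$ or $k>n/2$ and columns $j<n/2$ or $j>n/2$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\eps<1$, let $x_j=j/n$, and let $n$ be sufficiently large in terms of $\eps$. If $|W-V^{-1}|\le\eps|V^{-1}|$, then every corner block of $W$ has rank at least $r=\lfloor c\log(1/\eps)\rfloor$. In particular, if $W$ agrees with a matrix of rank at most $m$ on each side of some monotone staircase, then $m\ge r$.
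\end{theorem}

\begin{proof}
We first identify a scaling limit of $V^{-1}$, in the manner of H\'ajek's approximation of inclusion probabilities \cite{Haj}. For $\rho>0$, let
\[
\mu_n(\rho)=\sum_{i=0}^n\frac{y_i\rho}{x_i+y_i\rho},\qquad\varphi(\rho)=\lim_{n\to\infty}\frac{\mu_n(\rho)}n=\int_0^1\frac{(1-x)\rho}{x+(1-x)\rho}\,dx.
\]
Both functions are strictly increasing, and $\varphi(1)=\frac12$. For $2\le k\le n-1$, put $\rho_{kj}=A_{k-1,j}/A_{kj}$. Then $k$ is a mode for $P_j(\rho_{kj}z)$, and Darroch's theorem gives $|\mu_n(\rho_{kj})-k|\le2$. Consequently, if $k/n\to\varphi(\rho)$ and $x_j/y_j\to t\in(0,\infty)$, then $\rho_{kj}\to\rho$. Since $a_k=x_jA_{kj}+y_jA_{k-1,j}$, we obtain
\begin{equation}
\label{eq:cauchy}
\frac{y_jA_{kj}}{a_k}=\frac1{\rho_{kj}+x_j/y_j}\longrightarrow\frac1{\rho+t}.
\end{equation}

Fix a corner block, and assume that $r\ge1$. Choose two arithmetic progressions $\rho_1,\dots,\rho_r$ and $t_1,\dots,t_r$ with step $1/(4r)$. Place each in $[\frac14,\frac12]$ or in $[2,\frac94]$, according as the corresponding indices of the block are below or above $n/2$. Select the rows $\lfloor n\varphi(\rho_\alpha)\rfloor$ and the columns $\lfloor nt_\beta/(1+t_\beta)\rfloor$. For large $n$, they give an $r\times r$ submatrix of that block of $V^{-1}$. By \eqref{eq:entries} and \eqref{eq:cauchy}, a row and column scaling $C_n$ of this submatrix converges to $C=(1/(\rho_\alpha+t_\beta))$.

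The inverse of a Cauchy matrix satisfies
\[
|(C^{-1})_{\beta\alpha}|=\frac{\prod_i(\rho_\alpha+t_i)(\rho_i+t_\beta)}{(\rho_\alpha+t_\beta)\prod_{i\ne\alpha}|\rho_\alpha-\rho_i|\prod_{i\ne\beta}|t_\beta-t_i|}.
\]
Each of the two products in the denominator is at least $(r-1)!/(8r)^{r-1}\ge(8e)^{1-r}$. Hence $\|\,|C^{-1}||C|\,\|_\infty\le K^r$ for an absolute constant $K\ge1$, and $\|\,|C_n^{-1}||C_n|\,\|_\infty\le2K^r$ for large $n$. With $c=1/\log(3K)$, we have $2K^r\eps<1$. By the Neumann series, every perturbation of $C_n$ of entrywise relative size at most $\eps$ is nonsingular. This proves the first assertion.

For the second, let $k^*=\lfloor n/2\rfloor$. If $J_{k^*}\le n/2$, then $E=1$ on the block $k<n/2<j$. Otherwise, $E=0$ on the block $j<n/2<k$.
\end{proof}

\section{Applying the inverse}
\label{sec:apply}

We work in binary floating-point arithmetic with unit roundoff $u$, monotone rounding, and no overflow or underflow. Each of $+,-,\times,/$ has relative error at most $u$. These operations, comparisons, and operations on indices have unit cost. The sorted nodes and the data are floating-point numbers, and all implied constants are absolute.

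\paragraph{Application by running sums}
For $0\le J\le n+1$, put
\[
\Sigma^-_l(J)=\sum_{j<J}\frac{Y_{lj}\bfb_j}{v'(x_j)},\qquad\Sigma^+_l(J)=\sum_{j\ge J}\frac{X_{lj}\bfb_j}{v'(x_j)}.
\]
Then \eqref{eq:W} reads
\begin{equation}
\label{eq:apply}
(W_m\bfb)_k=\binom nk^{-1}\sum_{l=0}^{m-1}\omega_l\left[v_{k+l+1}\Sigma^-_l(J_k)-v_{k-l}\Sigma^+_l(J_k)\right].
\end{equation}
For each $l$, the sums $\Sigma^-_l$ are accumulated from the left and the sums $\Sigma^+_l$ from the right. Treating one value of $l$ at a time, we evaluate \eqref{eq:apply} with $\mathcal{O}(nm)$ operations and $\mathcal{O}(n+m)$ storage.

\begin{lemma}
\label{lem:apply}
Suppose that the $a_k$ and $v'(x_j)$ are known with relative error at most $\delta$, and that $\eta=\delta+(n+m)u$ is below a small absolute constant. Then a $\lambda$-admissible staircase with $\lambda=1+\mathcal{O}(\eta)$ can be found in $\mathcal{O}(n\log(n+1))$ operations. The computed value $\widehat\bfc$ of \eqref{eq:apply} satisfies
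\begin{equation}
|\widehat\bfc-V^{-1}\bfb|\le\lambda^m\left(14(3/4)^m+\mathcal{O}(m\eta)\right)|V^{-1}||\bfb|.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $k$, say that $j$ passes if $x_j>0$ and the computed value of $y_ja_k$ is at most that of $x_ja_{k+1}$. Declare that $-1$ fails and $n+1$ passes. Bisection finds $J_k$ such that $J_k$ passes and $J_k-1$ fails. Then \eqref{eq:admissible} holds with $\lambda=1+\mathcal{O}(\eta)$ at those of these two indices that lie in $\{0,\dots,n\}$. It follows for the other indices because $x_j$ increases and $y_j$ decreases.

The binomial coefficients and the weights are computed by multiplicative recurrences and sums of positive numbers, with relative error $\mathcal{O}((n+m)u)$. The entries of $X$ and $Y$ have relative error $\mathcal{O}(mu)$. Expand \eqref{eq:apply} into terms indexed by $(l,j)$. Each term passes through $\mathcal{O}(n+m)$ roundings, and so it enters $\widehat\bfc_k$ multiplied by a factor $1+\mathcal{O}(\eta)$. By \eqref{eq:abs}, $|\widehat\bfc-W_m\bfb|\le\mathcal{O}(\eta)\,m\lambda^m|V^{-1}||\bfb|$. Now use \eqref{eq:main}.
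\end{proof}

It remains to compute the $a_k$ and $v'(x_j)$ accurately in fewer than order $n^2$ operations. For the rest of this section, let $n\ge2$, let $M$ be a positive integer, and assume that
\begin{equation}
\label{eq:zeta}
\zeta=n^32^{-M}+n^2M^2u
\end{equation}
is below a sufficiently small absolute constant. In particular, $M\ge2$ and $2^M\ge n+2$.

\paragraph{The coefficients of the node polynomial}
We multiply the factors of $P$ in a balanced binary tree. Each coefficient of a product is a sum of positive terms, and the trapezoidal rule lets us evaluate it from only $\mathcal{O}(M)$ of them. We use two more classical results. By Mal\'o's theorem \cite{Mal}, the coefficientwise product of two PF polynomials is a PF polynomial or zero. By Bernstein's inequality \cite{BLM}, a sum $S$ of independent Bernoulli variables satisfies
\begin{equation}
\label{eq:bernstein}
\Pr(|S-\mu|\ge t)\le2\exp\left(-\frac{t^2}{2\sigma^2+2t/3}\right),\qquad t>0.
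\end{equation}

\begin{lemma}
\label{lem:sample}
Let $N=n+2$, and let $\sum g_iz^i$ be a PF polynomial with at most $N$ nonzero coefficients, occupying a known range. Suppose that we can evaluate, at constant cost, numbers $\widehat g_i$ with $e^{-\theta}g_i\le\widehat g_i\le e^\theta g_i$, where $\theta\le1/(4N)$. Then $\mathcal{O}(M)$ operations give a number $\widehat G$ such that $G=\sum g_i$ satisfies
\[
|\log(\widehat G/G)|\le\theta+\mathcal{O}(n2^{-M}+Mu).
\]
\end{lemma}

\begin{proof}
By bisection, find an index $i^*$ in the range with $\widehat g_{i^*}\ge\widehat g_{i^*\pm1}$. By two more bisections, find $i_-\le i^*\le i_+$ such that
\[
\widehat g_{i_\pm}\ge2^{-M}\widehat g_{i^*},\qquad\widehat g_{i_++1}<2^{-M}\widehat g_{i^*},\qquad\widehat g_{i_--1}<2^{-M}\widehat g_{i^*}.
\]
These searches do not require $\widehat g$ to be unimodal, and they take $\mathcal{O}(\log N)$ operations. Put $h=\max\{1,\lfloor(i_+-i_-)/(4M)\rfloor\}$. Let $\widehat G$ be the computed value of $h\sum\widehat g_i$, summed over the indices $i_-\le i\le i_+$ with $i\equiv i_-\pmod h$. There are at most $8M+1$ terms, all positive. It therefore suffices to show that the same expression in the exact $g_i$ is within $5N2^{-M}G$ of $G$.

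Since $g_{i^*\pm1}\le e^{2\theta}g_{i^*}$, log-concavity gives $g_i\le e^{2\theta N}g_{i^*}\le2g_{i^*}$ for all $i$. The terms $g_{i_++1}$ and $g_{i_--1}$ are at most $2^{1-M}g_{i^*}<g_{i^*}$. By unimodality, the same bound holds for every term outside $[i_-,i_+]$. A residue class modulo $h$ contains at most $2N/h$ nonzero terms. Extending our sum to the whole class thus changes it by at most $4N2^{-M}G$. If $h=1$, we are done.

Suppose that $h\ge2$, and let $S$ be the Bernoulli sum with $\Pr(S=i)=g_i/G$. Since $g_{i_\pm}\ge2^{-M-1}g_{i^*}$ and $G\le2Ng_{i^*}$, we have
\[
\Pr(S=i_\pm)\ge2^{-2M-2}\ge2e^{-3M}.
\]
By \eqref{eq:bernstein}, $|i_\pm-\mu|\le2M+\sigma\sqrt{6M}$. Hence $4Mh\le4M+2\sigma\sqrt{6M}$, which gives $\sigma^2/h^2\ge M/6$. The characteristic function of $S$ at $\phi$ has modulus at most $\exp(-2\sigma^2\sin^2(\phi/2))$. Averaging over the $h$th roots of unity, we obtain
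\[
\bigl|h\Pr(S\equiv i_-\bmod h)-1\bigr|\le\sum_{s=1}^{h-1}e^{-2\sigma^2\sin^2(\pi s/h)}\le he^{-8\sigma^2/h^2}\le N2^{-M}.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:coeffs}
All the $a_k$ can be computed with relative error $\mathcal{O}(\zeta/n)$ in $\mathcal{O}(nM\log n)$ operations.
\end{corollary}

\begin{proof}
Nodes at $0$ and $1$ contribute the factors $z$ and $1$, which we set aside. At a vertex of the product tree, we multiply two PF polynomials $\alpha(z)$ and $\beta(z)$ with positive coefficients. The $k$th coefficient of the product is $\sum_ig_i$, where $g_i=\alpha_i\beta_{k-i}$. If $s=\deg\beta$, then $z^s\sum g_iz^i$ is the coefficientwise product of $z^s\alpha(z)$ and $z^{k+s}\beta(1/z)$. By Mal\'o's theorem, $\sum g_iz^i$ is a PF polynomial, and we can use Lemma~\ref{lem:sample}.

Let $\chi=C(n2^{-M}+Mu)$, where $C$ is a large absolute constant. We claim that a product of $r$ factors is computed with error at most $(2r-1)\chi$ in the logarithm of each coefficient. This holds at the leaves. At an inner vertex, the inductive hypothesis lets us take $\theta=(2r-2)\chi+2u$. This is $\mathcal{O}(\zeta/n)$, and hence at most $1/(4N)$. Lemma~\ref{lem:sample} then completes the induction. Each level of the tree has $\mathcal{O}(n)$ coefficients, which gives the operation count.
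\end{proof}

\paragraph{The diagonal factor}
We have $v'(x_j)=(-1)^{n-j}\prod_{i\ne j}|x_j-x_i|$. These products can be evaluated by a simple form of the multipole method (compare \cite{DGR}). Divide \eqref{eq:euler} by $1+z$ and integrate, using the weights for $m=M$. This gives
\begin{equation}
\label{eq:log}
\left|\log(1+w)-\sum_{l=1}^M\frac{(-1)^{l-1}\omega_{l-1}}l\,w^l\right|\le2^{-M},\qquad0\le w\le1.
\end{equation}

\begin{lemma}
\label{lem:diag}
All the $v'(x_j)$ can be computed with relative error $\mathcal{O}(\zeta)$ in $\mathcal{O}(nM\log n)$ operations.
\end{lemma}

\begin{proof}
Bisect the index set recursively. Consider an interval of $r$ indices with left half $I_1$ and right half $I_2$. We need $\prod_{i\in I_2}(x_i-x_j)$ for each $j\in I_1$; the products with the halves exchanged are treated symmetrically. Let $x^*$ be the first node of $I_2$, and put $s_i=\fl(x_i-x^*)\ge0$ and $t_j=\fl(x^*-x_j)>0$. Both lists are monotone, and $s_i+t_j=(x_i-x_j)(1+\mathcal{O}(u))$.

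For $t=t_j$, let $\kappa$ be the number of $i$ with $s_i\le t$. Then
\[
\prod_{i\in I_2}(s_i+t)=t^\kappa\Bigl(\prod_{s_i>t}s_i\Bigr)e^Z,\qquad Z=\sum_{s_i\le t}\log\Bigl(1+\frac{s_i}t\Bigr)+\sum_{s_i>t}\log\Bigl(1+\frac t{s_i}\Bigr).
\]
By \eqref{eq:log}, the number $Z\in[0,r]$ is within $r2^{-M}$ of
\[
\sum_{l=1}^M\frac{(-1)^{l-1}\omega_{l-1}}l\Bigl(t^{-l}\sum_{s_i\le t}s_i^l+t^l\sum_{s_i>t}s_i^{-l}\Bigr).
\]
Merging the two lists and forming running sums gives this quantity for all $j$ in $\mathcal{O}(rM)$ operations. When expanded, it has at most $rM$ terms. Each has modulus at most $1$ and is computed with relative error $\mathcal{O}((r+M)u)$. The absolute error in $Z$ is therefore $\mathcal{O}(r2^{-M}+r^2M^2u)$.

To exponentiate, choose a power of two $R$ between $2(r+1)$ and $4(r+1)$. Evaluate the Taylor polynomial of degree $M$ of the exponential at $Z/R$, and square $\log_2R$ times. This costs $\mathcal{O}(M)$ operations and adds a relative error $\mathcal{O}(r2^{-M}+rMu)$. The remaining factors come from repeated squaring and running products, with relative error $\mathcal{O}(ru)$.

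Each level of the recursion costs $\mathcal{O}(nM)$ operations. The lengths of the intervals containing a given $j$ decrease geometrically, so its total error is $\mathcal{O}(n2^{-M}+n^2M^2u)$.
\end{proof}

\section{Conditioning and accuracy}

The shifted Legendre polynomial $\sum_k(-1)^{n-k}\binom nkB^n_k$ is bounded by $1$ on $[0,1]$. Since $\|V\|_\infty=1$, every choice of nodes has
\begin{equation}
\kappa_\infty(V)\ge\binom n{\lfloor n/2\rfloor}.
\end{equation}
An error analysis based on this condition number would call for a number of bits proportional to $n$. The results of Section~\ref{sec:apply} show that logarithmically many suffice.

\begin{theorem}
\label{thm:float}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $0<\eps\le\frac12$, and $L=\lceil\log_2(n/\eps)\rceil$. Use the arithmetic of Section~\ref{sec:apply} with
\[
u\le\frac{c\,\eps}{n^2L^3}.
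\]
Any floating-point nodes $0\le x_0<\dots<x_n\le1$ can be preprocessed in $\mathcal{O}(n\log n\log(n/\eps))$ operations, with an output of $\mathcal{O}(n+\log(1/\eps))$ numbers. Thereafter, for any floating-point vector $\bfb$, a further $\mathcal{O}(n\log(1/\eps))$ operations give a vector $\widehat\bfc$ with
\[
|\widehat\bfc-V^{-1}\bfb|\le\eps\,|V^{-1}||\bfb|.
\]
\end{theorem}

\begin{proof}
Take $m=\lceil\log(56/\eps)/\log(4/3)\rceil$ and $M=c_0L$, where $c_0\ge5$ is an integer. Since $\eps/n\le\frac14$ and $L\le n/\eps$, the quantity \eqref{eq:zeta} satisfies
\[
\zeta\le\gamma\,\eps/L,\qquad\gamma=4^{5-c_0}+c_0^2c.
\]
We can make $\gamma$ as small as we please by choosing first $c_0$ and then $c$. Corollary~\ref{cor:coeffs} and Lemma~\ref{lem:diag} provide the $a_k$ and $v'(x_j)$ within the stated cost. Lemma~\ref{lem:apply} then applies with $\eta=\mathcal{O}(\gamma\eps/L)$. Since $m=\mathcal{O}(L)$, we have $m\eta=\mathcal{O}(\gamma\eps)$ and, for small $\gamma$, $\lambda^m\le2$. The error factor in that lemma is thus at most $\eps/2+\mathcal{O}(\gamma\eps)\le\eps$.
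\end{proof}

The number $\eps(|V^{-1}||\bfb|)_k$ is exactly the largest change in $\bfc_k$ that relative perturbations of size $\eps$ in the data can cause. Each computed coefficient is therefore as accurate as data known to that precision warrant. By \eqref{eq:entries}, we also have $(-1)^{j+k}(V^{-1})_{kj}\ge0$. Hence $|V^{-1}||\bfb|=|V^{-1}\bfb|$ when $\bfb$ alternates in sign, and the choice $\bfb_j=(-1)^j$ gives the row sums of $|V^{-1}|$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:float}, if $(-1)^j\bfb_j\ge0$ for all $j$, then every Bernstein coefficient is computed with relative error at most $\eps$. In particular, $\kappa_\infty(V)$ can be computed with relative error at most $\eps$ in $\mathcal{O}(n\log n\log(n/\eps))$ operations.
\end{corollary}

\section{Higher dimensions}

On a tensor-product grid in $[0,1]^d$ with $n+1$ nodes in each direction, the Bernstein--Vandermonde matrix is $\mathcal V=V_1\otimes\dots\otimes V_d$. It can be inverted one direction at a time. With a quadratic univariate solver, as in \cite{AS}, this costs $\mathcal{O}(n)$ operations per unknown and direction.

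\begin{corollary}
Suppose that the hypotheses of Theorem~\ref{thm:float} hold in each direction and that each set of nodes has been preprocessed. Then $\mathcal{O}(d(n+1)^d\log(1/\eps))$ operations give $\widehat\bfc$ with
\[
|\widehat\bfc-\mathcal V^{-1}\bfb|\le\left((1+\eps)^d-1\right)|\mathcal V^{-1}||\bfb|.
\]
\end{corollary}

\begin{proof}
Let $G_i$ apply $V_i^{-1}$ along direction $i$. Starting from $\widehat\bfc^{(0)}=\bfb$, use Theorem~\ref{thm:float} on every grid line in direction $i$ to obtain $\widehat\bfc^{(i)}$ with $|\widehat\bfc^{(i)}-G_i\widehat\bfc^{(i-1)}|\le\eps|G_i||\widehat\bfc^{(i-1)}|$. By induction,
\[
|\widehat\bfc^{(i)}-G_i\cdots G_1\bfb|\le\left((1+\eps)^i-1\right)|G_i|\cdots|G_1||\bfb|.
\]
The Kronecker structure gives $|G_d|\cdots|G_1|=|\mathcal V^{-1}|$.
\end{proof}

\section{Conclusion}

For arbitrary distinct nodes in $[0,1]$, the inverse of the Bernstein--Vandermonde matrix is determined to entrywise relative accuracy $\eps$ by diagonal scalings, a staircase, and $\mathcal{O}(\log(1/\eps))$ columns of Hankel, Toeplitz, and Vandermonde factors. At a fixed tolerance, this reduces the cost of each solve from quadratic to linear, with a componentwise error bound of the kind known for the accurate quadratic algorithms.

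The bound concerns the forward error, and we do not claim a small residual. The constants have not been optimized, and we report no numerical experiments. For large $n$, an implementation would need an extended exponent range. The arguments also do not cover the simplices treated in \cite{AK,AS}, and it would be interesting to know whether an analogue of Theorem~\ref{thm:main} holds there.

\end{document}
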